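# Tight Bounds on Critical Experiments for Hidden Particles With Bounded-Size Reaction Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Schulte (2009) showed that maximally strict conservation laws need hidden particles exactly when some reaction is a rational, but not an integer, combination of the observed reactions. Such a reaction is a *critical experiment*: it separates the best model with hidden particles from the best model without them. We determine how many particles the smallest critical experiment involves in the worst case.

Suppose that the conserved quantities are spanned by $d$ quantities with integer quantum numbers in $[-B,B]$. Whenever $dB$ is large, including when $B=1$, we construct two-body decay data that need one hidden particle and whose critical experiments all involve $\Omega(d\log(dB))$ particles. This is optimal. If hidden particles are needed and the observed reactions involve at most $k$ particles each, then some critical experiment involves $O(kd\log(kdB))$ particles, however many species there are. The best earlier bound we know that is independent of the number of species is exponential in $d$.

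For data of rank $\rho\ge2$ and $k\ge3$, with no restriction on quantum numbers, the worst case is exactly $\lfloor (k-2)\rho/2\rfloor+1$. Approximating the smallest size within any constant factor is NP-hard.

## 1 Introduction: Testing for Hidden Particles

A discovery program that postulates an unobserved particle should also say how the postulate can be tested. [Schulte, 2009] does both within the matrix framework of [Valdés-Pérez *et al.*, 1993]. His program introduces hidden particles when they allow conservation laws to forbid more unobserved reactions. It then uses the Smith decomposition of the data to compute a reaction that can be forbidden only with hidden particles. For the electron antineutrino it proposes $\Upsilon+\Lambda\to p+e^-$.

This process involves four particles, and neutrinoless double beta decay involves six. A test involving hundreds would be of little use. The Smith decomposition procedure comes with no guarantee on the size of its output. This paper asks how good a guarantee any procedure could give.

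**Task Description and Approach.** The observed reactions generate a lattice $L$, and the integer vectors in their linear span form a larger lattice $\Lambda$. We seek the least $\ell_1$-norm of a vector in $\Lambda\setminus L$, given that the observed reactions are small. Our lower bounds use decay cascades in which a small critical experiment would give an impossibly short base-3 expansion of an integer. Our main upper bound reduces the problem to a small set of species and applies the geometry of stable lattices there.

**Related Work.** [Schulte and Drew, 2006] derive conservation laws from the null space of the data. Critical experiments in our sense come from [Schulte, 2009]. We know of no earlier study of their size, but two general results give bounds. Rounding coefficients, as in [Babai, 1986], gives $k\rho/2$ for data of rank $\rho$ with reactions of size at most $k$. The Graver basis bound of [Eisenbrand *et al.*, 2018] gives $(2dB+1)^d$ with no assumption on $k$. We replace the first by the exact value and, for bounded $k$, improve the second exponentially to the correct order.

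Several ideas are borrowed. Chains of couplings with exponentially growing charges appear in clockwork models [Kaplan and Rattazzi, 2016]. That $d$ coordinates with entries $0,\pm1$ can hold order $d\log d$ bits of scale is familiar from ill-conditioned matrices [Alon and Vu, 1997]. Our selection of a small set of species resembles the arguments of [Chang, 2002] and [Awerbuch and Kleinberg, 2008]. The one deep result we use is a covering radius bound due to [Regev and Stephens-Davidowitz, 2024] and [Klartag and Lehec, 2025].

**Contributions.**

1. A lower bound of $\Omega(d\log(dB))$ for two-body decay data, with a matching upper bound for every fixed reaction size $k\ge3$.
2. The exact worst case in terms of rank and reaction size, with an algorithm that attains it.
3. Two-body decay data on $n$ species that need $\Omega(n)$ hidden particles and have only critical experiments of size $\Omega(n)$, and hardness of approximating the smallest size.

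**Paper Organization.** Section 2 collects facts about lattices and Section 3 defines the problem. Section 4 states the main theorem and gives its construction. Section 5 treats the rank bound and computation. Two proofs are in the appendices.

## 2 Linear Algebra Background and Notation

Logarithms have base 2 unless marked otherwise. The entries of a vector $\mathbf v$ are $\mathbf v(i)$, and $\mathbf e_i$ is a unit vector. The **size** of $\mathbf v$ is $\|\mathbf v\|_1=\sum_i|\mathbf v(i)|$. Lengths and distances are Euclidean. Subspaces are subspaces of $\mathbb Q^n$.

The **determinant** of a lattice is its covolume in its real span, and is 1 for the zero lattice. The **covering radius** $\mu$ is the largest distance from a point of that span to the lattice. The **height** of a subspace $M$ is $\mathrm{ht}(M)=\log\det(M\cap\mathbb Z^n)$. We use four standard facts; for the first two see [Schmidt, 1967; Stuhler, 1976; Grayson, 1984].

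- **(F1)** The number $4^{\mathrm{ht}(M)}$ is a positive integer, and $\mathrm{ht}(M+M')+\mathrm{ht}(M\cap M')\le \mathrm{ht}(M)+\mathrm{ht}(M')$.
- **(F2)** A subspace and its orthogonal complement have the same height.
- **(F3)** If $\mathbf v\notin M$ is an integer vector and $M'=M+\mathbb Q\mathbf v$, then $\mathrm{ht}(M')\le\mathrm{ht}(M)+\log \mathrm{dist}(\mathbf v,M)$. Equality holds if $\mathbf v$ and $M\cap\mathbb Z^n$ generate $M'\cap\mathbb Z^n$.
- **(F4)** A lattice is generated by its vectors of length at most $2\mu$, since these include the vectors defining the facets of its Voronoi cell.

A lattice is **stable** if it has determinant 1 and all its sublattices have determinant at least 1.

**Theorem 1 (Regev and Stephens-Davidowitz; Klartag and Lehec)** *There is an absolute constant $c_0$ such that every stable lattice of rank $w$ has covering radius at most $c_0\sqrt w$.*

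[Regev and Stephens-Davidowitz, 2024, Section 6.1] bound this radius by a constant times $\sqrt w$ times the largest isotropic constant of a symmetric convex body in dimension at most $w$. [Klartag and Lehec, 2025] prove that isotropic constants are bounded.

**Corollary 2** *Suppose that $\mathrm{ht}(M)-\mathrm{ht}(M')\le(\dim M-\dim M')\log\sigma$ for every subspace $M'\subseteq M$. Then $\mu(M\cap\mathbb Z^n)\le c_0\,\sigma\sqrt{\dim M}$.*

*Proof.* The lattice has a canonical filtration $0=\Gamma_0\subset\dots\subset\Gamma_j$ by primitive sublattices [Grayson, 1984]. Each quotient $\Gamma_i/\Gamma_{i-1}$, realized by orthogonal projection, is a stable lattice scaled by a factor $\sigma_i$, and $\sigma_1<\dots<\sigma_j$. The hypothesis for the span of $\Gamma_{j-1}$ gives $\sigma_j\le\sigma$. Rounding in one quotient at a time gives $\mu(\Gamma_j)^2\le\sum_i\mu(\Gamma_i/\Gamma_{i-1})^2\le c_0^2\sigma^2\dim M$. ∎

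## 3 Hidden Particle Models and Critical Experiments

A reaction among $n$ detected species is the integer vector of its net occurrences, reagents minus products. Any process with vector $\mathbf r$ involves at least $\|\mathbf r\|_1$ detected particles. A **two-body decay** $X\to Y+Z$, where $Y=Z$ is allowed, has size 3.

The observed reactions are the rows of a data matrix $R_{m\times n}$. We write
$$V=rowspace(R),\qquad \Lambda=V\cap\mathbb Z^n,\qquad L=intspan(R).$$
Thus $\Lambda/L$ is the torsion subgroup of $\mathbb Z^n/L$. Let $\rho$ be the rank of $R$, and let $t$ be the number of entries other than 0 or 1 in its Smith Normal Form.

A model assigns integer quantum numbers to the detected species and to $h$ hidden ones. It accepts a reaction if some integer occurrences of the hidden species balance all quantities. The strictest model of the data with $h=0$ accepts exactly $\Lambda$. A **maximally strict** model accepts exactly $L$ [Schulte, 2009].

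The least $h$ in a maximally strict model is $t$. One hidden particle for each finite cyclic factor in the Smith decomposition suffices. Conversely, a maximally strict model embeds $\mathbb Z^n/L$ in the quotient of a free abelian group by $h$ elements, and the torsion of such a quotient needs at most $h$ generators.

**Definition 3** *A **critical experiment** for $R$ is a vector in $\Lambda\setminus L$. If $t\ge1$, then $\mathrm{crit}(R)$ is the least size of a critical experiment. For positive integers $d$ and $B$, the data are **$(d,B)$-bounded** if the null space of $R$ is spanned by at most $d$ integer vectors with entries in $[-B,B]$.*

The best models with and without hidden particles agree on every reaction of size less than $\mathrm{crit}(R)$.

*Example.* Suppose that we observe
$$C_0\to 2P,\quad A_1\to 2C_0,\quad C_1\to A_1+C_0,\quad A_2\to2C_1,\quad C_2\to A_2+C_1,\quad C_2\to2U.$$
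Up to scale there is one conserved quantity. Its values on $P,C_0,A_1,C_1,A_2,C_2,U$ are $1,2,4,6,12,18,9$. The critical experiments are the balanced reactions with an odd net occurrence of $U$. A smallest one is $U\to C_1+C_0+P$, so $\mathrm{crit}(R)=4$.

## 4 Critical Experiments With Bounded Quantum Numbers

Our main result shows that, for small observed reactions, the worst case is governed by the conservation laws and does not grow with the number of species.

**Theorem 4** *There are absolute constants $c_1,c_2>0$ with the following properties.*

1. *Whenever $dB$ is sufficiently large, there are $(d,B)$-bounded data $R$, consisting of two-body decays, with $t=1$ and*
$$\mathrm{crit}(R)\ge c_1\,d\log(dB).$$
2. *Let $R$ be $(d,B)$-bounded with all rows of size at most $k$, where $k\ge2$. Then $\Lambda$ is generated by vectors of size at most $c_2\,kd\log(kdB)$. In particular, if $t\ge1$, then*
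$$\mathrm{crit}(R)\le c_2\,kd\log(kdB).$$

Part 2 is proved in Appendix A. It is a general statement about integer matrices: if the kernel of a $d\times n$ matrix with entries in $[-B,B]$ is *spanned* by integer vectors of size at most $k$, then its integer kernel is *generated* by vectors of size $O(kd\log(kdB))$.

For Part 1 we need a number that is hard to write in base 3 although its double is easy.

**Lemma 5** *Let $u=(3^\ell+1)/2$. If $u=\sum_{j\ge0}a_j3^j$ is a finite sum with integer $a_j$, then $\sum_j|a_j|\ge\ell$.*

*Proof.* For $0\le j\le\ell$ put $z_j=3^{-j}\bigl(1-2\sum_{i<j}a_i3^i\bigr)$. The bracket is odd and equals $2\sum_{i\ge j}a_i3^i-3^\ell$, so $z_j$ is an odd integer. We have $z_0=1$ and $2a_j=z_j-3z_{j+1}$. Hence
$$2\sum_{j<\ell}|a_j|\ge\sum_{j<\ell}\bigl(3|z_{j+1}|-|z_j|\bigr)=2\sum_{j=1}^{\ell}|z_j|+|z_\ell|-1\ge2\ell.\qquad∎$$

**The Cascade Construction.** We build one cascade for each of many lines in a finite plane. The incidences keep the quantum numbers small, and the cascades are linked so that a critical experiment must use all of them.

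Let $q$ be a prime and let $\ell\ge1$ be such that $u=(3^\ell+1)/2$ satisfies $3u\le qB$. Index the $q^2$ nonvertical lines of $\mathbb F_q^2$ by the integers $i$ modulo $q^2$. Each line has $q$ points, and two lines share at most one point.

For each line $i$, arrange $3u$ slots in a circle. Label each slot $s$ with a point $x(s)$ of the line, using each point at most $B$ times. Divide the circle into arcs $I_1,I_2,I_3$ of $u$ slots each. Call an arc **admissible** if its length is in
$$\{3^j:0\le j\le\ell\}\ \cup\ \{2\cdot3^j:0\le j<\ell\}\ \cup\ \{3^\ell+1\}.$$
Every admissible arc $I$ of length greater than 1 splits into two admissible arcs $I',I''$. Fix one such split for each $I$. The union of any two of $I_1,I_2,I_3$ is admissible.

There is a species $F_x$ for each point $x$. For each line $i$ there are species $E_i,T_i,Y_{i1},Y_{i2},Y_{i3},Z_i,Z_i'$, and a species $X_{i,I}$ for each admissible arc $I$. The observed reactions for line $i$ are
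$$F_{x(s)}\to E_i+X_{i,\{s\}}\quad\text{for each slot }s,$$
$$X_{i,I}\to X_{i,I'}+X_{i,I''}\quad\text{for each admissible }I\text{ with }|I|>1,$$
together with
$$\begin{aligned}
X_{i,I_1\cup I_2}&\to Y_{i1}+Y_{i2},\\
X_{i,I_2\cup I_3}&\to Z_i+T_i, & Z_i&\to Y_{i2}+Y_{i3},\\
X_{i,I_3\cup I_1}&\to Z_i'+T_{i+1}, & Z_i'&\to Y_{i3}+Y_{i1}.
\end{aligned}$$
No species is its own descendant, so masses can be chosen to make every decay energetically possible.

*Proof of Theorem 4, Part 1.* We proceed in four steps.

*Step 1: the group $\mathbb Z^n/L$.* For any arc $I$ of line $i$ define
$$\xi_i(I)=\sum_{s\in I}(F_{x(s)}-E_i),\qquad \delta_i=Y_{i1}-\xi_i(I_1).$$
We use $\delta_i$ as a generator in place of $Y_{i1}$. Each reaction except the decay of $Z_i'$ eliminates one species, giving
$$\begin{aligned}
X_{i,I}&=\xi_i(I), & Y_{i1}&=\xi_i(I_1)+\delta_i,\\
Z_i&=\xi_i(I_2\cup I_3)-T_i, & Y_{i2}&=\xi_i(I_2)-\delta_i,\\
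Z_i'&=\xi_i(I_3\cup I_1)-T_{i+1}, & Y_{i3}&=\xi_i(I_3)+\delta_i-T_i.
\end{aligned}\tag{1}$$
The decay of $Z_i'$ becomes $2\delta_i-T_i+T_{i+1}=0$. So $\mathbb Z^n/L$ is the free abelian group on the $4q^2$ generators $F_x,E_i,T_i,\delta_i$, modulo these $q^2$ independent relations.

A vector $\mathbf y\in\mathbb Z^n$ lies in $\Lambda$ exactly when the substitution (1) turns it into
$$\sum_i\frac{z_i}{2}\,(2\delta_i-T_i+T_{i+1})\tag{2}$$
for some rational numbers $z_i$. Expression (2) has integer coefficients exactly when the $z_i$ are integers of equal parity, and $\mathbf y\in L$ exactly when they are even. Thus $\Lambda/L\cong\mathbb Z/2$ and $t=1$. For a critical experiment, all $z_i$ are odd.

*Step 2: the quantum numbers.* The null space of $R$ has dimension $3q^2$. We define that many conserved quantities by their values on the generators. Unlisted values are zero.

- For each point $x$, let $\alpha_x(F_x)=1$. On $\xi_i(I)$ this counts the slots of $I$ labeled $x$, so its value is in $[0,B]$.
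- For each line $j$, let $\beta_j(E_j)=1$, and let $\beta_j(F_x)=1$ for all $x$ on line $j$. This vanishes on $\xi_j(I)$. For $i\ne j$, its value on $\xi_i(I)$ counts the slots of $I$ labeled by the common point of the two lines, if there is one. This value is in $[0,B]$.
- For each line $j$, let $\gamma_j(T_j)=-1$ and $\gamma_j(T_i)=1$ for $i\ne j$. Let $\gamma_j(\delta_i)=(\gamma_j(T_i)-\gamma_j(T_{i+1}))/2$. Its values on $\delta_i$ and on $\delta_i-T_i$ are in $\{-1,0,1\}$.

All these quantities respect the relations, and by (1) they take values in $[-B,B]$ on every species.

They are also independent. In a vanishing linear combination, the values on the $E_i$ force the coefficients of the $\beta_j$ to be zero. The values on the $F_x$ then do the same for the $\alpha_x$. Finally, the matrix $(\gamma_j(T_i))$ has eigenvalues $q^2-2$ and $-2$, so it is nonsingular. Hence the data are $(3q^2,B)$-bounded.

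*Step 3: the size of a critical experiment.* Let $\mathbf y$ be critical and fix a line $i$. The coefficient of $\delta_i$ in (2) is the odd number $z_i=\mathbf y(Y_{i1})-\mathbf y(Y_{i2})+\mathbf y(Y_{i3})$. So
$$\mathbf y(Y_{i1})+\mathbf y(Y_{i2})+\mathbf y(Y_{i3})=2b+1$$
for an integer $b$, and $|b|\le|2b+1|$. The coefficient of $E_i$ in (2) is zero, which by (1) means that
$$u=\mathbf y(E_i)-\sum_I|I|\,\mathbf y(X_{i,I})-2u\bigl(\mathbf y(Z_i)+\mathbf y(Z_i')+b\bigr).$$
Let $n_i$ be the contribution to $\|\mathbf y\|_1$ of the species $E_i,X_{i,I},Y_{i1},Y_{i2},Y_{i3},Z_i,Z_i'$. Each of $1$, $|I|$ and $2u$ is a sum of at most two powers of 3. So the equation writes $u$ as a signed sum of at most $2n_i$ powers of 3, and Lemma 5 gives $n_i\ge\ell/2$. These sets of species are disjoint for different lines. Therefore
$$\mathrm{crit}(R)\ge q^2\ell/2.$$

*Step 4: the parameters.* If $d\ge12$, Bertrand's postulate gives a prime $q$ with $d/12\le q^2\le d/3$. Take $\ell$ as large as $3u\le qB$ permits. Then $\ell=\log_3(qB)-O(1)$, which is $\Omega(\log(dB))$ for large $dB$.

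If $d<12$, use the data of Appendix B with $k=3$ and $\rho=2\ell+2$, which extend the example of Section 3. They consist of two-body decays, are $(1,2\cdot3^\ell)$-bounded, and have $t=1$ and $\mathrm{crit}(R)=\ell+2$. Take $\ell=\lfloor\log_3(B/2)\rfloor$. ∎

## 5 Computing Small Critical Experiments

### 5.1 The Exact Bound in Terms of Rank

With no restriction on the quantum numbers, the worst case can be found exactly.

**Theorem 6**

1. *If all rows of $R$ have size at most $k$, where $k\ge2$, and $t\ge1$, then*
$$\mathrm{crit}(R)\le\left\lfloor\frac{(k-2)(\rho-t+1)}{2}\right\rfloor+1.$$
2. *For all $k\ge3$ and $\rho\ge2$ there are data of rank $\rho$, with rows of size at most $k$ and with $t=1$, for which equality holds.*

Part 2 is proved in Appendix B. Algorithm 1 attains the bound of Part 1. Call a column **mixed** if it has both a positive and a negative entry.

---

**Algorithm 1** Finding a Small Critical Experiment

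*Input:* data $R$ with $t\ge1$, and a prime $p$ dividing the smallest Smith entry greater than 1.

1. Compute a basis of $\{\mathbf z\in\mathbb F_p^m:\mathbf zR=\mathbf 0\}$ consisting of vectors with inclusion-minimal support.
2. Choose a basis vector $\mathbf z$, lifted to the integers, with $\mathbf zR/p\notin L$. Let $\mathbf r_1,\dots,\mathbf r_s$ be the rows in its support, with coefficients $z_1,\dots,z_s$.
3. Negate some of these rows, together with their coefficients, so that at least $s-1$ columns of the resulting $s$-row matrix are mixed.
4. Reduce each $z_i$ modulo $p$ into $\{1,\dots,p-1\}$.
5. Return the smaller of $\mathbf y=\sum_i(z_i/p)\,\mathbf r_i$ and $\mathbf y'=\sum_i(1-z_i/p)\,\mathbf r_i$.

---

*Proof of Theorem 6, Part 1.* The prime $p$ divides all $t$ Smith entries greater than 1, so $R$ has rank $\rho-t$ modulo $p$. For Line 1, fix a row basis modulo $p$ and express each other row in it.

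The class of $\mathbf zR/p$ in $\Lambda/L$ depends only on $\mathbf z$ modulo $p$, and is additive in $\mathbf z$. It is not always zero, because $\Lambda/L$ has an element of order $p$. So Line 2 succeeds. By minimality of the support, the $s$ chosen rows have rank $s-1$ modulo $p$. In particular $s\le\rho-t+1$.

For Line 3, consider the matrix over $\mathbb F_p$ with rows $z_i\mathbf r_i$. Its columns have coordinate sum zero, and some $s-1$ of them form a basis of the sum-zero hyperplane of $\mathbb F_p^s$. Each of these is a combination of differences $\mathbf e_i-\mathbf e_{i'}$ with $i,i'$ in its support. Replace these columns one at a time by such a difference, keeping a basis.

The resulting independent differences are the edges of a spanning tree on the $s$ rows, and different edges come from different columns. Working outward from a root, choose the signs of the rows so that the two ends of each edge have entries of opposite sign in its column. This makes $s-1$ columns mixed.

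Lines 3 and 4 preserve the class of $\mathbf y$ in $\Lambda/L$, and $\mathbf y+\mathbf y'\in L$. So both $\mathbf y$ and $\mathbf y'$ are critical.

Suppose that the positive entries of column $j$ sum to $w^+$ and the negative entries to $-w^-$. If the column is not mixed, then $|\mathbf y(j)|+|\mathbf y'(j)|=w^++w^-$. If it is mixed, then $\mathbf y(j)$ and $\mathbf y'(j)$ are integers strictly between $-w^-$ and $w^+$, with sum $w^+-w^-$. In that case
$$|\mathbf y(j)|+|\mathbf y'(j)|\le\max\{|w^+-w^-|,\ (w^+-1)+(w^--1)\}=w^++w^--2.$$
Summing over the columns gives $\|\mathbf y\|_1+\|\mathbf y'\|_1\le ks-2(s-1)$. The smaller vector therefore has size at most $(k-2)s/2+1$. ∎

**Run-time Analysis.** Given $p$, the algorithm uses only Gaussian elimination modulo $p$, membership tests for $L$, and a tree traversal. It runs in polynomial time.

### 5.2 Many Hidden Particles and Hardness of Approximation

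One might hope that data needing many hidden particles always admit a small test, or that a nearly smallest test can be found efficiently. A reduction from linear codes limits both hopes.

**Proposition 7** *Let $H$ be a 0/1 matrix with $N$ columns, each containing between 2 and $b$ ones. Suppose that its kernel over $\mathbb F_2$ has dimension $\kappa\ge1$ and minimum distance $\Delta$. In polynomial time one can construct two-body decay data $R$ on $O(bN)$ species with $t=\kappa$ and $b\Delta\le\mathrm{crit}(R)\le 3b\Delta/2$.*

*Proof.* Introduce a species $T_a$ for each nonzero row $a$ of $H$. For each column $i$ and each $j\le b$, introduce a decay $D_{ij}\to2P_{ij}$. Introduce also a species $X_i$ with two cascades of two-body decays, using new intermediate species. One cascade ends in $\sum_jD_{ij}$ and the other in $\sum_aH(a,i)T_a$.

After eliminating the decaying species, $\mathbb Z^n/L$ is generated by the $P_{ij}$ and $T_a$, with the independent relations
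$$\mathbf g_i=2\sum_jP_{ij}-\sum_aH(a,i)T_a.$$
The combination $\sum_i(z_i/2)\mathbf g_i$ is integral exactly when $\mathbf z$ is integral and $H\mathbf z\equiv\mathbf 0\pmod 2$. It is zero in $\mathbb Z^n/L$ exactly when $\mathbf z$ is even. Thus $\Lambda/L\cong(\mathbb Z/2)^\kappa$.

In the elimination, every species other than $P_{ij}$ contributes an even amount to the coefficient of $P_{ij}$. So a critical $\mathbf y$ satisfies $\mathbf y(P_{ij})\equiv z_i\pmod2$ for all $i,j$, where $\mathbf z$ reduces to a nonzero codeword. Its size is at least $b\Delta$. Conversely, a 0/1 codeword $\mathbf z$ of weight $\Delta$ gives the critical experiment $\sum_i(z_i/2)\mathbf g_i$, of size at most $3b\Delta/2$. ∎

**Corollary 8** *For two-body decay data the following hold.*

1. *For infinitely many $n$, there are data on $n$ species with $t=\Omega(n)$ and $\mathrm{crit}(R)=\Omega(n)$.*
2. *It is NP-hard to approximate $\mathrm{crit}(R)$ within any constant factor.*

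*Proof.* For Part 1, there are binary codes of linear dimension and linear distance whose parity-check matrices have three ones per column [Gallager, 1963].

For Part 2, the minimum distance of a binary linear code is NP-hard to approximate within any constant factor [Cheng and Wan, 2012]. A zero column of the parity-check matrix means that $\Delta=1$. Otherwise, repeating every row gives each column at least two ones, and Proposition 7 applies. ∎

## 6 Conclusion and Future Work

Maximal strictness can demand hidden particles whose effects appear only in large reactions, even when every observation is a two-body decay and the conservation laws have quantum numbers $0,\pm1$. For each fixed reaction size $k\ge3$, the worst-case size of the smallest critical experiment is $\Theta(d\log(dB))$ as $dB$ grows. For rank $\rho\ge2$ and unrestricted quantum numbers it is exactly $\lfloor(k-2)\rho/2\rfloor+1$. No replacement for the Smith decomposition procedure can guarantee smaller experiments. Our examples are synthetic, and we make no claim that accelerator data approach these bounds.

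Three questions remain. (1) Theorem 4(2) is an existence result, and we do not know whether its bound can be attained in polynomial time. (2) We have not determined its optimal dependence on $k$. (3) Theorem 6(1) is shown to be exact only for $t=1$.

## Appendix A: Proof of Theorem 4, Part 2

Let $Q$ be an integer matrix with at most $d$ rows, entries in $[-B,B]$, and kernel $V$. For a set $W$ of species, let $V_W$ consist of the vectors of $V$ supported on $W$. Put $a=\log k\ge1$, and define
$$f(M)=\mathrm{ht}(M)-a\dim M,\qquad \Phi(W)=a|W|+\min_{M\subseteq V_W}f(M).$$
By (F1), the minimum is attained and $f$ is submodular.

Choose $W$ to maximize $\Phi(W)-|W|/2$. Write $w=|W|$ and $f_0=\min_{M\subseteq V_W}f(M)$.

*Step 1: $W$ is small.* Suppose that $w\ge1$, and let $d'\le d$ be the rank of the columns of $Q$ indexed by $W$. Then $\dim V_W=w-d'$. By (F2) in $\mathbb Q^W$ and Hadamard's inequality, $\mathrm{ht}(V_W)\le d'\log(B\sqrt w)$. Since $\Phi(\emptyset)=0$,
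$$w/2\le\Phi(W)\le aw+f(V_W)\le d\log(kB\sqrt w).$$
Thus $x=w/d$ satisfies $x\le\log(k^2B^2d)+\log x$. As $\log x\le x/2+1$, we get
$$w\le2d\log(2k^2B^2d)\le6d\log(kdB).\tag{3}$$
This also holds when $w=0$.

*Step 2: a subspace that contains all near-minimizers.* Let $g(M)=f(M)-\frac12\dim M$, which is again submodular. Among the minimizers of $g$ on the subspaces of $V_W$, choose $M^*$ of largest dimension. It has two properties.

(a) *Every integer vector $\mathbf v\in V_W$ with $\mathrm{dist}(\mathbf v,M^*)\le k$ lies in $M^*$.* Otherwise (F3) would give $g(M^*+\mathbb Q\mathbf v)<g(M^*)$.

(b) *Every $M\subseteq V_W$ with $f(M)\le f_0+\frac12$ is contained in $M^*$.* Otherwise $\dim(M\cap M^*)<\dim M$. Since $f(M\cap M^*)\ge f_0$, this gives $g(M)\le g(M\cap M^*)$. Submodularity then gives $g(M+M^*)\le g(M^*)$, contrary to the choice of $M^*$.

*Step 3: eliminating the other species.* Fix $s\notin W$, and let $M$ minimize $f$ on the subspaces of $V_{W\cup\{s\}}$. The choice of $W$ gives $\Phi(W\cup\{s\})\le\Phi(W)+\frac12$, that is,
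$$f(M)+a\le f_0+\tfrac12 .$$
Since $a\ge1$, we have $f(M)<f_0$, so $M\not\subseteq V_W$. Hence $M_0=M\cap V_W$ has codimension one in $M$.

Choose $\mathbf v_s\in M\cap\mathbb Z^n$ with the least positive entry $\mathbf v_s(s)$. Together with $M_0\cap\mathbb Z^n$ it generates $M\cap\mathbb Z^n$. The equality case of (F3) turns the last inequality into
$$\bigl(f(M_0)-f_0\bigr)+\log\mathrm{dist}(\mathbf v_s,M_0)\le\tfrac12.$$
The first term is nonnegative by the definition of $f_0$. The second is nonnegative because $\mathrm{dist}(\mathbf v_s,M_0)\ge\mathbf v_s(s)\ge1$. So each is at most $\frac12$.

The bound on the first term gives $M_0\subseteq M^*$, by (b). The bound on the second gives $\mathrm{dist}(\mathbf v_s,M_0)\le\sqrt2$, and hence $\mathbf v_s(s)=1$. So $\mathbf e_s-\mathbf v_s$ is supported on $W$, and by Pythagoras
$$\mathrm{dist}(\mathbf e_s-\mathbf v_s,M^*)^2\le\mathrm{dist}(\mathbf v_s,M_0)^2-1\le1.\tag{4}$$

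*Step 4: $M^*=V_W$.* Define the linear map
$$\pi(\mathbf x)=\mathbf x-\sum_{s\notin W}\mathbf x(s)\,\mathbf v_s.$$
It preserves integrality, maps $V$ into $V_W$, and fixes $V_W$ pointwise. For every species $s$ we have $\mathrm{dist}(\pi(\mathbf e_s),M^*)\le1$. This is (4) if $s\notin W$, and follows from $\pi(\mathbf e_s)=\mathbf e_s$ if $s\in W$.

Each observed reaction $\mathbf r$ therefore satisfies
$$\mathrm{dist}(\pi(\mathbf r),M^*)\le\|\mathbf r\|_1\le k.$$
By (a), $\pi(\mathbf r)\in M^*$. The observed reactions span $V$, so $V_W=\pi(V)\subseteq M^*$.

*Step 5: small generators.* We now know that $V_W$ minimizes $g$. This is the hypothesis of Corollary 2 with $\sigma=\sqrt2\,k$. So $\Lambda_W=V_W\cap\mathbb Z^n$ has covering radius $\mu\le c_0k\sqrt{2w}$. By (F4) and the Cauchy–Schwarz inequality, $\Lambda_W$ is generated by vectors of size at most $2\mu\sqrt w$.

For each $s\notin W$, inequality (4) gives a vector $\mathbf u_s\in\Lambda_W$ within distance $1+\mu$ of $\mathbf v_s-\mathbf e_s$. Then
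$$\|\mathbf v_s-\mathbf u_s\|_1\le1+(1+\mu)\sqrt w.$$
Every $\mathbf x\in\Lambda$ equals $\pi(\mathbf x)+\sum_{s\notin W}\mathbf x(s)\mathbf v_s$, where $\pi(\mathbf x)\in\Lambda_W$. So $\Lambda$ is generated by $\Lambda_W$ and the vectors $\mathbf v_s-\mathbf u_s$.

All these generators have size $O(kw+1)$, which is $O(kd\log(kdB))$ by (3). If $t\ge1$, at least one of them lies outside $L$. ∎

## Appendix B: Proof of Theorem 6, Part 2

We give one construction for odd $k$ and one for even $k$. Species that occur only with multiplicity zero are omitted.

In both constructions, every reaction but the last eliminates its reagent, and the last then becomes a relation whose coefficients have greatest common divisor 2. So the $\rho$ rows are independent and $\Lambda/L\cong\mathbb Z/2$. In both, the sum of all rows has only even entries. The critical experiments are therefore the vectors $\mathbf v/2$, where $\mathbf v$ is a combination of the rows with all coefficients odd. We bound $\|\mathbf v\|_1$ from below.

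*Odd $k$.* Write $\rho=2\ell+2+\varepsilon$ with $\varepsilon\in\{0,1\}$. The reactions, and their odd coefficients in $\mathbf v$, are as follows.

| Reaction | Coefficient |
|---|---|
| $C_0\to(k-1)P$ | $z_0$ |
| $A_j\to(k-1)C_{j-1}$, for $1\le j\le\ell$ | $a_j$ |
| $C_j\to(k-2)A_j+C_{j-1}$, for $1\le j\le\ell$ | $z_j$ |
| $C_{\ell+1}\to(k-2)C_\ell$, only if $\varepsilon=1$ | $z_{\ell+1}$ |
| $C_{\ell+\varepsilon}\to2U+(k-3)U'$ | $z'$ |

For odd integers $a,z$ we claim that
$$|z+(k-1)a|+|a-(k-2)z|\ge2(k-2)+|z|.\tag{5}$$
By symmetry assume that $z>0$. There are three cases.

- If $a>0$, the left side is at least $z+(k-2)(a+z)$.
- If $a<0$ and $k\ge5$, it is at least $z+k|a|+(k-4)z$.
- If $a<0$ and $k=3$, its first term is odd and its second is $|a|+z$.

Each case gives (5).

The species $P$ contributes at least $(k-2)+|z_0|$ to $\|\mathbf v\|_1$. By (5), the pair $C_{j-1},A_j$ contributes
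$$|z_{j-1}-z_j-(k-1)a_j|+|a_j-(k-2)z_j|\ge2(k-2)+|z_j|-|z_{j-1}|.$$
If $\varepsilon=1$, then $C_\ell$ contributes at least $(k-3)+|z_{\ell+1}|-|z_\ell|$. The species $U,U'$ contribute at least $k-1$.

The sum telescopes, and $|z_{\ell+\varepsilon}|\ge1$. Hence $\|\mathbf v\|_1\ge(k-2)\rho+2-\varepsilon$. Half of this is $\lfloor(k-2)\rho/2\rfloor+1$.

*Even $k$.* Write $\rho=\ell+2$ and take
$$C_0\to T+(k-2)P,\qquad C_j\to(k-1)C_{j-1}\ \ (1\le j\le\ell),\qquad C_\ell+T\to2U+(k-4)U',$$
with odd coefficients $z_0$, $z_j$ and $z'$ respectively. The species $P$ contributes at least $(k-3)+|z_0|$. Each $C_{j-1}$ contributes at least $(k-2)+|z_j|-|z_{j-1}|$. The species $U,U'$ contribute at least $k-2$. So $\|\mathbf v/2\|_1\ge(k-2)\rho/2$.

The entries of each row sum to $2-k$, except for the last row, whose entries sum to $4-k$. The size of an integer vector has the same parity as the sum of its entries. Hence
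$$\|\mathbf v/2\|_1\equiv(k-2)\rho/2+1\pmod2,$$
which raises the bound to $(k-2)\rho/2+1$. In both cases Part 1 gives equality. ∎

## References

[Alon and Vu, 1997] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79, 1997.

[Awerbuch and Kleinberg, 2008] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

[Babai, 1986] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6, 1986.

[Chang, 2002] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 113, 2002.

[Cheng and Wan, 2012] Q. Cheng and D. Wan. A deterministic reduction for the gap minimum distance problem. *IEEE Transactions on Information Theory*, 58, 2012.

[Eisenbrand *et al.*, 2018] F. Eisenbrand, C. Hunkenschröder, and K.-M. Klein. Faster algorithms for integer programs with block structure. In *ICALP*, 2018.

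[Gallager, 1963] R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[Grayson, 1984] D. R. Grayson. Reduction theory using semistability. *Commentarii Mathematici Helvetici*, 59, 1984.

[Kaplan and Rattazzi, 2016] D. E. Kaplan and R. Rattazzi. Large field excursions and approximate discrete symmetries from a clockwork axion. *Physical Review D*, 93, 2016.

[Klartag and Lehec, 2025] B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 35, 2025.

[Regev and Stephens-Davidowitz, 2024] O. Regev and N. Stephens-Davidowitz. A reverse Minkowski theorem. *Annals of Mathematics*, 199, 2024. arXiv:1611.05979.

[Schmidt, 1967] W. M. Schmidt. On heights of algebraic subspaces and Diophantine approximations. *Annals of Mathematics*, 85, 1967.

[Schulte, 2009] O. Schulte. Simultaneous discovery of conservation laws and hidden particles with Smith matrix decomposition. In *IJCAI*, 2009.

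[Schulte and Drew, 2006] O. Schulte and M. S. Drew. Algorithmic derivation of additive selection rules and particle families from reaction data. arXiv:hep-ph/0602011, 2006.

[Stuhler, 1976] U. Stuhler. Eine Bemerkung zur Reduktionstheorie quadratischer Formen. *Archiv der Mathematik*, 27, 1976.

[Valdés-Pérez *et al.*, 1993] R. Valdés-Pérez, J. M. Żytkow, and H. A. Simon. Scientific model-building as search in matrix spaces. In *AAAI*, pages 472–478, 1993.
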